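# Escape from Higher-Order Saddle Points in Gradient-Based Adaptive Stochastic Search: A Criterion on the Sampling Family

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based adaptive stochastic search tunes a sampling distribution from an exponential family, and it yields a solution only if that distribution degenerates. Zhou and Bhatnagar (2018) argued informally that sampling noise keeps the search from settling at a nondegenerate distribution. We determine the families for which this is true. We analyze their unregularized update with an exact elite threshold, a fixed number of elite samples per iteration, and square-summable stepsizes that decrease slowly in stages. This search almost surely avoids every isolated stationary point of every problem if and only if the sufficient statistic lies on a convex quadric. For Gaussian and truncated Gaussian families, it almost surely converges to no nondegenerate distribution, unless all solutions are equally likely to be elite. With a logistic shape function, this holds for every measurable objective and every noise law, and no genericity or strict-saddle condition is needed. Gamma, Beta and Dirichlet families are trapped on an open set of objectives.

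**Keywords:** simulation optimization • model-based optimization • stochastic approximation • avoidance of traps

## 1. Introduction

Model-based methods for simulation optimization draw candidate solutions from a parameterized distribution and move it toward those that perform well. Examples are the cross-entropy method (Rubinstein 2001), gradient-based adaptive stochastic search (Zhou and Hu 2014), and its extension GASSO to noisy objectives (Zhou and Bhatnagar 2018). The convergence theorems for the last two concern equilibria in the parameter space. Such an equilibrium may be a widely spread distribution that identifies no solution.

Zhou and Bhatnagar (2018) address this in their Remark 2. A nondegenerate distribution produces noisy gradient estimates, so they expect that the iterate cannot come to rest there. Noise alone is not enough, however. With square-summable stepsizes, a noisy recursion converges to an asymptotically stable equilibrium with positive probability if it starts nearby with small steps. The theorems of Pemantle (1990) and Brandière and Duflo (1996) exclude linearly unstable equilibria, but they do not apply at higher-order saddle points. Those already arise for a Gaussian family and an even objective on the line.

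Existing degeneracy results for continuous problems restrict the objective or prescribe the variance. Kimura and Akimoto (2026) show that the covariance tends to zero in information-geometric optimization (Ollivier et al. 2017) on strongly convex quadratics. Gissler (2026) proves convergence of a step-size adaptive evolution strategy started near a nondegenerate optimum. Andrieu et al. (2024) allow rough objectives but fix the variance schedule. On finite spaces, Malagò et al. (2011) study saddle points of the expected objective over exponential families. For Gaussians, the fact that the heat equation forbids extrema in location and scale is familiar from scale-space theory (Koenderink 1984). The absence of local maxima does not by itself show that a stochastic recursion escapes.

We prove that it does escape whenever the sufficient statistic satisfies a convex quadratic equation. With constant stepsize $\alpha$, the search leaves an isolated stationary point of any order, and improves by a fixed amount, within $\alpha^{-2+\delta}$ iterations for some $\delta>0$. For Gaussian families and nontrivial problems, the point need not be isolated. The gain over the diffusive time $\alpha^{-2}$ allows one square-summable schedule to work for all problems. Every other exponential family has robust traps.

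Section 2 gives the idea and the setting, and Section 3 the algorithm. Section 4 states the results, which are proved in Section 5. Section 6 examines the standard families, and Section 7 concludes.

## 2. Main Idea and Problem Setting

The problem is to maximize $H(x)=E[h(x,\xi_x)]$ over a Borel set $\mathscr X\subseteq\mathbb R^d$. The law of the simulation output $h(x,\xi_x)$ depends measurably on $x$. Candidates are drawn from
$$f(x;\theta)=\exp\{\theta^TT(x)-\phi(\theta)\},\qquad \theta\in\Theta\subseteq\mathbb R^m,$$
where $\Theta$ is the nonempty interior of $\{\phi<\infty\}$. We assume that $C_f(\theta)=\mathrm{Cov}_{f_\theta}[T]$ is positive definite.

### 2.1. Main Idea

This subsection is informal. Proposition 1 of Zhou and Bhatnagar (2018) expresses the gradient and Hessian of the search objective as
$$E_g[T]-E_f[T]\qquad\text{and}\qquad \mathrm{Cov}_g[T]-\mathrm{Cov}_f[T],$$
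where $g$ is the distribution of the elite samples. We use these formulas in two ways.

First, if $T^TQT$ is an affine function of $T$, then the mean of $T$ determines $\mathrm{tr}(Q\,\mathrm{Cov}[T])$. This ties the Hessian to the gradient. For Gaussians the resulting relation is the heat equation.

Second, $\mathrm{Cov}_g[T]$ is also the covariance of the sampling noise. As a result, the search is nearly reversible close to a stationary point, and its escape can be studied through a quadratic form. The first relation makes that form coercive.

### 2.2. Formal Development

Fix an elite fraction $\rho\in(0,1)$ and a nondecreasing shape function $S:\mathbb R\to[0,1]$ with limits $0$ and $1$. Put $G(x,\gamma)=E[S(h(x,\xi_x)-\gamma)]$.

**Assumption 1.** *$G$ is smooth in $\gamma$, each of its $\gamma$-derivatives is bounded, and $\partial_\gamma G<0$.*

For the logistic shape $S(y)=1/(1+e^{-S_0y})$, $S_0>0$, this holds for every $h$. For the indicator shape it holds under Gaussian noise with variance bounded away from zero. Assumption 1 is in force throughout.

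Let $F(\theta,\gamma)=\int G(x,\gamma)f(x;\theta)\,dx$. Define the elite threshold $q(\theta)$ and the elite density $g$ by
$$F(\theta,q(\theta))=\rho,\qquad g(x;\theta)=G(x,q(\theta))f(x;\theta)/\rho .$$
For the indicator shape, $q(\theta)$ is the $(1-\rho)$-quantile of the output. We call $\theta$ *stationary* if $E_{g_\theta}[T]=E_{f_\theta}[T]$.

**Definition 1.** The family is *quadric* if there are a nonzero positive semidefinite matrix $Q$, a vector $v$ and a scalar $v_0$ such that
$$T(x)^TQT(x)=v^TT(x)+v_0\quad\text{for almost every }x\in\mathscr X. \tag{1}$$
We then fix one such $Q$. A point $p\in\Theta$ is *flat* if every point of $\Theta\cap(p+\operatorname{range}Q)$ is stationary.

An isolated stationary point is never flat. For $p\in\Theta$, freeze the threshold at $q(p)$ and write
$$\ell(\theta)=\ln\big(F(\theta,q(p))/\rho\big),\qquad u=\nabla\ell,\qquad J=\nabla^2\ell .$$
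Let $\hat g_\theta$ be the density proportional to $G(x,q(p))f(x;\theta)$, and let $\hat C=\mathrm{Cov}_{\hat g_\theta}[T]$. This matrix is positive definite because $G>0$.

**Proposition 1.**

(i) *The functions $\ell$, $C_f$ and $\hat C$ are real analytic, $u=E_{\hat g}[T]-E_f[T]$, and $J=\hat C-C_f$.*

(ii) *The function $q$ is smooth, and $E_g[T]-E_f[T]$ is a smooth positive multiple of $\nabla q$. Near $p$, $\ell$ equals $q-q(p)$ times a factor lying between two positive constants.*

(iii) *If the family is quadric, then $\mathrm{tr}(QJ)=\zeta\cdot u$ for a smooth vector field $\zeta$.*

**Proof.** Laplace transforms are analytic in the interior of their domain. Differentiating them gives (i), as in Zhou and Bhatnagar (2018, Proposition 1). Part (ii) follows from the implicit function and mean value theorems, since $\partial_\gamma F<0$. For (iii), take expectations in (1) under $\hat g$ and under $f$ and subtract. This gives $\zeta=v-Q(2E_f[T]+u)$. □

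We call the problem *trivial* if, for some $\gamma$, $G(x,\gamma)=\rho$ for almost every $x$. Under additive noise with a fixed law, this means that $H$ is constant almost everywhere.

**Proposition 2.** *If the family is quadric, $x\mapsto QT(x)$ is one-to-one, and the problem is not trivial, then no point is flat.*

**Proof.** If $p$ is flat, then $q$ is constant on $\Theta\cap(p+\operatorname{range}Q)$. Hence, for all small $s\in\mathbb R^m$,
$$\int e^{s^TQT(x)}\,[G(x,q(p))-\rho]\,f(x;p)\,dx=0 .$$
By uniqueness of Laplace transforms, the image of the signed measure $[G-\rho]f\,dx$ under $QT$ is zero. A one-to-one Borel map sends Borel sets to Borel sets, so the measure itself is zero. The problem is therefore trivial. □

## 3. Algorithm

**Algorithm 1**

1. *Initialization:* choose $\theta_0\in\Theta$, an integer $N\ge1$ and stepsizes $\alpha_k>0$.
2. *Sampling:* draw $x\sim f(\cdot;\theta_k)$, simulate it once, and accept it with probability $S(h(x,\xi_x)-q(\theta_k))$. Repeat independently until $N$ candidates $x_k^1,\dots,x_k^N$ are accepted.
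3. *Updating:* set
$$\theta_{k+1}=\theta_k+\alpha_kZ_k,\qquad Z_k=C_f(\theta_k)^{-1}\Big(\frac1N\sum_{i=1}^NT(x_k^i)-E_{f_{\theta_k}}[T]\Big). \tag{2}$$
If this point is outside $\Theta$, keep $\theta_{k+1}=\theta_k$. Return to step 2.

The accepted candidates are independent draws from $g(\cdot;\theta_k)$, and an iteration costs $N/\rho$ simulation runs on average. Thus (2) is update (9) of Zhou and Bhatnagar (2018) with $E_g[T]$ replaced by a sample mean, no ridge term $\epsilon I$, and no projection onto a compact set. As in the statement of their algorithms, the threshold is a known function of $\theta$. Ours is defined from the noisy output rather than from $H$.

Write $b(\theta)=E[Z_k\mid\theta_k=\theta]$. By Proposition 1(ii), $b\cdot\nabla q\ge c|\nabla q|^2$ on compact subsets of $\Theta$. Since $g\le f/\rho$, the variable $|Z_k|$ has an exponential moment, uniformly on such sets.

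**Assumption 2.** *The run is divided into stages. Stage $j$ has $n_j\ge1$ iterations with stepsize $\bar\alpha_j$, where*
$$\sum_jn_j\bar\alpha_j^2<\infty,\qquad n_j\bar\alpha_j^{2-\delta}\to\infty\quad\text{for every }\delta>0 .$$

An example is $\bar\alpha_j=2^{-j}$ and $n_j=\lceil4^j/j^2\rceil$. Every such schedule satisfies $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.

## 4. Main Convergence Results

**Theorem 1.** *Let the family be quadric, and let $p\in\Theta$ not be flat. There is $\delta>0$ such that, for every $r>0$, there are $r',\kappa>0$ with the following property. Run Algorithm 1 with constant stepsize $\alpha$ from $|\theta_0-p|\le r'$. With probability tending to one as $\alpha\to0$, uniformly in $\theta_0$, some $k\le\alpha^{-2+\delta}$ satisfies*
$$q(\theta_k)\ge q(p)+\kappa\qquad\text{and}\qquad\max_{i\le k}|\theta_i-p|\le r .$$

**Theorem 2.** *Let the family be quadric and let Assumption 2 hold. Almost surely, every limit point $p\in\Theta$ of $\{\theta_k\}$ that is not flat satisfies*
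$$q(p)<\limsup_k q(\theta_k).$$
*In particular, the probability of converging to a point of $\Theta$ that is not flat is zero. If no point is flat, then almost surely no compact subset of $\Theta$ contains the run.*

**Theorem 3.** *Suppose the family is not quadric and the noise is additive with a fixed law. For every $\theta_0\in\Theta$ there is a bounded smooth $H^\circ$ such that the following holds for every measurable $H$ with $\sup|H-H^\circ|$ small enough. The function $q$ has a stationary point $p\in\Theta$ with negative definite Hessian. For any stepsizes with $\sum\alpha_k=\infty$,*
$$P(\theta_k\to p)\ge1-C\sum_k\alpha_k^2,$$
*where $C$ does not depend on the stepsizes.*

Omitting the first stages of a schedule makes $\sum\alpha_k^2$ as small as we like. Theorems 2 and 3 therefore give the criterion.

**Corollary 1.** *A family is quadric if and only if Algorithm 1 converges to an isolated stationary point with probability zero for every problem, starting point and schedule satisfying Assumptions 1 and 2.*

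Gaussian families with full, diagonal or scalar covariance are quadric. Indeed, $x$ is a subvector of $T(x)$, and $|x|^2$ is a linear function of $T(x)$. Here $QT(x)=(x,0)$, so Proposition 2 applies.

**Corollary 2.** *Take one of these Gaussian families, a nontrivial problem, and a schedule satisfying Assumption 2.*

(i) *Almost surely the run stays in no compact subset of $\Theta$, and so has no limit in $\Theta$. This also holds for the family truncated to any $\mathscr X$ of positive measure.*

(ii) *Let $\mathscr X=\mathbb R^d$, let $S$ be logistic, and let $E|h(x,\xi_x)|$ be locally bounded. Almost surely on the event that the means $\mu_k$ and covariances $\Sigma_k$ are bounded, $\det\Sigma_k\to0$. If $h(x,\xi_x)\to-\infty$ in probability as $|x|\to\infty$, this event has probability at least $1-C\sum\alpha_k^2$.*

**Remark 1.** Theorems 1 and 2 also hold when the threshold is a constant $\gamma$, in which case no quantile has to be computed. Take $g\propto G(\cdot,\gamma)f$ and use $\ln F(\cdot,\gamma)$ in place of $q$ as the measure of progress. Then $\ell=q-q(p)$ and $\hat g=g$, and the proofs are unchanged.

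**Remark 2.** For scalar covariance, Corollary 2(ii) gives $\Sigma_k\to0$. For full or diagonal covariance it gives only $\det\Sigma_k\to0$. We do not claim that a degenerate limit is a local optimum of $H$. Theorem 2 does not cover stepsizes $k^{-a}$, estimated thresholds, or the two-timescale algorithm GASSO-2T.

## 5. Convergence Analysis

In Sections 5.1–5.3 the family is quadric, and $p$ is stationary but not flat. Thus $\ell(p)=0$ and $u(p)=0$. Positive constants $c,C$ may depend on the problem, $p$ and $N$, but not on the stepsize. The symbol $\|\cdot\|$ denotes the $L^2$ norm in $\theta$.

### 5.1. Approximate Reversibility

Define
$$A(\theta)=N\,E[Z_kZ_k^T\mid\theta_k=\theta],\qquad \Phi=\ell-\tfrac12u^T\hat C^{-1}u .$$
The matrix $A$ is smooth and positive definite. The function $\Phi$ is analytic, and $\Phi\le\ell$.

**Lemma 1.** *Near $p$,*
$$\nabla\Phi=C_f\hat C^{-1}u+O(|u|^2),\qquad |b-A\nabla\Phi|\le C(|\Phi|+|\nabla\Phi|^2). \tag{3}$$
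*In particular, $c|u|\le|\nabla\Phi|\le C|u|$ near $p$.*

**Proof.** We have $\nabla\Phi=u-J\hat C^{-1}u+O(|u|^2)$, and $J=\hat C-C_f$ gives the first formula. Since $|q-q(p)|\le C|\ell|$, the first two moments of $T$ under $g$ and under $\hat g$ differ by $O(|\ell|)$. Hence
$$b=C_f^{-1}u+O(|\ell|),$$
$$A=C_f^{-1}\mathrm{Cov}_g[T]\,C_f^{-1}+Nbb^T=C_f^{-1}\hat CC_f^{-1}+O(|\ell|+|u|^2).$$
Therefore $b-A\nabla\Phi=O(|\ell|+|u|^2)$, and $|\ell|\le|\Phi|+C|u|^2$. □

### 5.2. A Coercivity Inequality

For $e\in\operatorname{range}Q$,define the analytic vector field
$$Y_e=C_f^{-1}\hat Ce=e+C_f^{-1}Je .$$

**Lemma 2.** *For some nonzero $e\in\operatorname{range}Q$, the function $|u|^2$ vanishes at $p$ to a finite order $n$ along the integral curve of $Y_e$.*

**Proof.** Suppose that $u\equiv0$ along this curve. Differentiating gives $0=JY_e=\hat CC_f^{-1}Je$. So $Je=0$ and $Y_e=e$ on the curve, which is therefore the segment $p+te$.

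If this holds for every $e\in\operatorname{range}Q$, analyticity gives $u=0$ on the convex set $\Theta\cap(p+\operatorname{range}Q)$. Then $\ell=0$ and $q=q(p)$ on this set, so all its points are stationary. This contradicts the assumption that $p$ is not flat. □

In particular, $\Phi$ is not identically zero near $p$.

**Lemma 3.** *There are $\nu_0\in(0,1/4]$ and a smooth vector field $\mathcal E$, defined near $p$ wherever $\Phi\ne0$, such that*
$$\mathcal E\cdot\nabla\Phi=\Phi,\qquad|\mathcal E|\le C|\Phi|^{\nu_0},\qquad|\operatorname{div}\mathcal E|\le C .$$

**Proof.** We use resolution of singularities (Hironaka 1964; see Watanabe 2009, Theorem 2.3). It provides a proper analytic map $\pi$ from a manifold to a neighborhood of $p$ that is an isomorphism over $\{\Phi\neq0\}$. Each point of $\pi^{-1}(p)$ is the origin of a chart $z$ in which
$$\Phi\circ\pi=\pm\prod_iz_i^{a_i},\qquad\det D\pi=\sigma(z)\prod_iz_i^{a_i'},$$
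where the exponents are nonnegative integers and $\sigma$ is analytic and nowhere zero.

In such a chart, with sums taken over the indices for which $a_i>0$, set
$$\omega_i=\frac{z_i^{-2}}{\sum_jz_j^{-2}},\qquad\tilde{\mathcal E}=\sum_i\frac{\omega_iz_i}{a_i}\,\partial_i .$$
Then $\tilde{\mathcal E}(\Phi\circ\pi)=\Phi\circ\pi$, and
$$|\omega_iz_i|\le\min_{j:\,a_j>0}|z_j|\le|\Phi\circ\pi|^{1/\sum_j a_j}.$$
The divergence of $\tilde{\mathcal E}$ with respect to the pulled-back Lebesgue measure is
$$\sum_ia_i^{-1}\big[\omega_i(1+a_i'+z_i\partial_i\ln|\sigma|)+z_i\partial_i\omega_i\big],$$
which is locally bounded.

Cover the compact set $\pi^{-1}(p)$ by finitely many charts and combine their fields with a smooth partition of unity. This preserves all three properties. Finally, push the field forward by $\pi$. By properness, the charts cover the preimage of a neighborhood of $p$. □

For $\varepsilon>0$ write $\mathcal D\psi=2\varepsilon\nabla\psi-\psi\nabla\Phi$. Then $\|\mathcal D\psi\|^2$ is the quadratic form of a Witten Laplacian. The next result is a subelliptic estimate of the kind studied by Maire (1980) and Helffer and Nier (2005).

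**Proposition 3.** *There are $\delta\in(0,1/4]$ and a ball $B_0$ about $p$ with the following property. Put*
$$\eta=\varepsilon^{1-\delta},\qquad W=(\Phi^2+|\nabla\Phi|^4+\eta^2)^{1-\delta}.$$
*For all small $\varepsilon$ and all $\psi\in C_c^\infty(B_0)$,*
$$\int W\psi^2\le C\|\mathcal D\psi\|^2. \tag{4}$$

**Proof.** For a Lipschitz vector field $X$, integration by parts gives
$$\int(X\cdot\nabla\Phi)\psi^2=-\int\psi\,X\cdot\mathcal D\psi-\varepsilon\int(\operatorname{div}X)\psi^2. \tag{5}$$

*Step 1: weighted bounds.* Let $R$ be either $|\Phi|$ or $|\nabla\Phi|^2$, and let $0\le\nu\le\nu_0$. We claim that
$$\|R^{1-\nu}\psi\|\le C\big(\|\mathcal D\psi\|+\varepsilon^{1-\nu}\|\psi\|\big). \tag{6}$$

For $R=|\nabla\Phi|^2$, take $X=R^{1-2\nu}\nabla\Phi$. For $R=|\Phi|$, take $X=\operatorname{sgn}(\Phi)(R^{1-2\nu}-t)_+\,\mathcal E$, which vanishes near $\{\Phi=0\}$, and let $t\downarrow0$. In both cases $X\cdot\nabla\Phi$ equals or increases to $R^{2-2\nu}$, and
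$$|X|\le CR^{1-\nu},\qquad|\operatorname{div}X|\le CR^{1-2\nu}.$$
Young's inequality gives $C\varepsilon R^{1-2\nu}\le\frac12R^{2-2\nu}+C'\varepsilon^{2-2\nu}$. So (6) follows from (5).

Write $M=\|\mathcal D\psi\|+\varepsilon\|\psi\|$. The case $\nu=0$ gives $\big\||u|^2\psi\big\|\le CM$.

*Step 2: the quadric identity.* Write $Q=\sum_ie_ie_i^T$, where the $e_i$ span $\operatorname{range}Q$. Put $Y_i=Y_{e_i}$ and $u_i=e_i\cdot u$. By (3), $Y_i\cdot\nabla\Phi=u_i+O(|u|^2)$. Hence
$$\|2\varepsilon Y_i\cdot\nabla\psi-u_i\psi\|\le CM .$$
Expand the square and integrate the cross term by parts:
$$4\varepsilon^2\sum_i\|Y_i\cdot\nabla\psi\|^2+2\varepsilon\int\sum_i\operatorname{div}(u_iY_i)\,\psi^2\le CM^2. \tag{7}$$

By Proposition 1(iii), there is a smooth field $\tilde\zeta$ such that
$$\sum_i\operatorname{div}(u_iY_i)=\sum_iu_i\operatorname{div}Y_i+\mathrm{tr}(QJ)+\sum_ie_i^TJC_f^{-1}Je_i\ \ge\ \tilde\zeta\cdot u .$$
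Also $\tilde\zeta\cdot u=X\cdot\nabla\Phi+O(|u|^2)$ for $X=C_f^{-1}\hat C\tilde\zeta$. Thus (5) gives $\big|\int(\tilde\zeta\cdot u)\psi^2\big|\le CM\|\psi\|$. Since $Y_e$ is linear in $e$, inequality (7) now yields
$$\varepsilon\|Y_e\cdot\nabla\psi\|\le CM \tag{8}$$
for the vector $e$ of Lemma 2.

*Step 3: finite order.* Choose coordinates near $p$ in which $Y_e=\partial_s$. After shrinking the neighborhood, $|\partial_s^n|u|^2|\ge c$. On an interval where a function has $n$th derivative at least $c$ in absolute value, the set on which the function is at most $t$ in absolute value has length at most $Ct^{1/n}$. On each $s$-line we also have $\sup\psi^2\le2\int|\psi\,\partial_s\psi|\,ds$.

Splitting the integral according to whether $|u|^2>t$, we obtain
$$\|\psi\|^2\le t^{-2}\big\||u|^2\psi\big\|^2+Ct^{1/n}\|\psi\|\,\|Y_e\cdot\nabla\psi\| .$$
By Step 1 and (8), $\|\psi\|\le C(t^{-1}+t^{1/n}/\varepsilon)M$. Take $t=\varepsilon^{n/(n+1)}$ and absorb the term $\varepsilon\|\psi\|$ in $M$. This gives
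$$\varepsilon^{n/(n+1)}\|\psi\|\le C\|\mathcal D\psi\|. \tag{9}$$

Let $\delta=\min\{\nu_0,1/(2n+2)\}$. Then $\varepsilon^{1-\delta}\le\eta^{1-\delta}\le\varepsilon^{n/(n+1)}$. Inequality (4) follows from (9) and from (6) with $\nu=\delta$. □

### 5.3. Lyapunov Functions

From now on $\varepsilon=\alpha/(2N)$, and $\alpha$ is small. After shrinking $B_0$, extend $\Phi$, $b$, $A$ and the identity map $\iota(\theta)=\theta$ from $B_0$ to smooth periodic functions on $\mathbb R^m$, with $A\succeq a_0I$ for some $a_0>0$. Integrals in this subsection are over the resulting torus. Put
$$\mathcal L=b\cdot\nabla+\varepsilon\operatorname{div}(A\nabla),\qquad\Phi_w=\Phi+w\cdot\iota\quad(|w|\le1).$$
The tilt $w$ will control how far the iterates move. All constants are independent of $w$.

We first turn (4) into a pointwise inequality. Passing from a positive quadratic form to a positive supersolution is the classical Allegretto–Piepenbrink device.

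**Lemma 4.** *There is a ball $B_1\subset B_0$ about $p$ such that, for each $w$ and each small $\varepsilon$, some smooth periodic function $V$ satisfies*
$$|V-\Phi_w|\le C\varepsilon\ln(1/\varepsilon),\qquad|\nabla V|\le C,$$
$$\mathcal LV\ge c(|\nabla V|^2+W)-C|w|^2-C\,\mathbf 1_{B_1^c}. \tag{10}$$

**Proof.** Fix $\chi\in C_c^\infty(B_0)$ with $0\le\chi\le1$ and $\chi=1$ near $p$. Write $|z|_A^2=z^TAz$. Applying (4) to $\chi\psi$ gives constants $c_1,C_1>0$ such that every smooth periodic $\psi$ satisfies
$$\int|2\varepsilon\nabla\psi-\psi\nabla\Phi_w|_A^2+\int\big[C_1(|w|^2+\varepsilon^2)-c_1\chi^2W\big]\psi^2\ge\varepsilon^2\|\psi\|^2 .$$
The left side is the quadratic form of the operator $\mathcal S=-4\varepsilon^2\operatorname{div}(A\nabla)+\omega$, where
$$\omega=|\nabla\Phi_w|_A^2+2\varepsilon\operatorname{div}(A\nabla\Phi_w)+C_1(|w|^2+\varepsilon^2)-c_1\chi^2W .$$
Note that $|\omega|\le C$. The equation $\mathcal S\psi=1$ therefore has a unique smooth solution, and $\|\psi\|\le C\varepsilon^{-2}$.

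This solution is the unique minimizer of $\langle\psi,\mathcal S\psi\rangle-2\int\psi$. Replacing $\psi$ by $|\psi|$ does not increase this functional, so $\psi\ge0$. At a minimum point of $\psi$ the equation gives $\omega\psi\ge1$, so $\psi\ge c$.

Consequently $4\varepsilon^2\operatorname{div}(A\nabla\psi)=(\omega-1/\psi)\psi$ has a bounded coefficient on the right. Rescale a ball of radius $\varepsilon$ to the unit ball. Harnack's inequality and the interior $W^{2,s}$ estimate with $s>m$ (Gilbarg and Trudinger 2001, Theorems 8.20 and 9.11) give $\varepsilon|\nabla\psi|\le C\psi$. Together with the $L^2$ bound, this implies $\psi\le C\varepsilon^{-2-m/2}$.

Thus $V=\Phi_w-2\varepsilon\ln\psi$ has the first two properties. Written in terms of $V$, the inequality $\mathcal S\psi/\psi>0$ reads
$$2\big[A\nabla\Phi_w\cdot\nabla V+\varepsilon\operatorname{div}(A\nabla V)\big]\ge|\nabla V|_A^2+c_1\chi^2W-C_1(|w|^2+\varepsilon^2).$$
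Therefore
$$2\mathcal LV\ge\tfrac{a_0}2|\nabla V|^2+c_1\chi^2W-C|b-A\nabla\Phi|^2-C(|w|^2+\varepsilon^2).$$

By (3), near $p$ we have $|b-A\nabla\Phi|^2\le C(\Phi^2+|\nabla\Phi|^4)^\delta\,W$. The factor multiplying $W$ is arbitrarily small on a small enough ball $B_1$. Also $\varepsilon^2/W\to0$ uniformly. This proves (10) on $B_1$. Outside $B_1$, all terms on the right are bounded. □

The higher derivatives of $V$ may be too large for a Taylor expansion of (2). We therefore smooth $V$ with the Markov semigroup $P_t=e^{t\mathcal L}$, which commutes with $\mathcal L$. Put
$$U=P_1V,\qquad\Gamma^2=P_1|\nabla V|^2\le C .$$
Let $y(\theta)$ be the time-one map of $\dot\theta=b(\theta)$. It is bi-Lipschitz and fixes $p$. Choose a ball $B_2\subset B_1$ about $p$ whose image under $y$ has its closure in the interior of $B_1$.

**Lemma 5.** *Everywhere,*
$$|U-\Phi_w\circ y|\le C\varepsilon\ln(1/\varepsilon),\qquad|\nabla^jU|\le C\varepsilon^{-(j-1)/2}\,\Gamma\quad(1\le j\le5). \tag{11}$$
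*On $B_2$,*
$$\mathcal LU\ge c\Gamma^2+c(|\Phi\circ y|+\eta)^{2-2\delta}-C|w|^2. \tag{12}$$

**Proof.** Let $X_t$ be the diffusion with generator $\mathcal L$ started at $\theta$. Applying Itô's formula to $\Phi_w$ composed with the time-$(1-t)$ flow of $b$ gives $P_1\Phi_w=\Phi_w\circ y+O(\varepsilon)$. This proves the first bound.

The Burkholder and Gronwall inequalities give $E|X_1-y(\theta)|^4\le C\varepsilon^2$. Hence $P(X_1\notin B_1)\le C\varepsilon^2$ for $\theta\in B_2$. By Jensen's inequality,
$$P_1W\ge\big((P_1\Phi)^2+\eta^2\big)^{1-\delta}\ge c(|\Phi\circ y|+\eta)^{2-2\delta}.$$
Applying $P_1$ to (10) now proves (12).

For the derivatives we use Bernstein's method. Let $K_j=\varepsilon^{j-1}|\nabla^jP_tV|^2$. For a smooth function $\varphi$, the commutator $[\nabla^j,\mathcal L]\varphi$ is bounded by $C\big(\varepsilon|\nabla^{j+1}\varphi|+\sum_{i=1}^j|\nabla^i\varphi|\big)$. It follows that
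$$(\partial_t-\mathcal L)K_j\le-a_0K_{j+1}+C(K_1+\dots+K_j).$$
Put $a_1=\min\{1,a_0/4\}$ and $K=\sum_{j=1}^5(a_1t)^{j-1}K_j$. The negative terms absorb the time derivatives of the weights. So $(\partial_t-\mathcal L)K\le CK$ for $0\le t\le1$, and $K=|\nabla V|^2$ at $t=0$. The comparison principle gives $K\le C\Gamma^2$ at $t=1$. □

**Lemma 6.** *There are $\lambda,c_2,C_2>0$ with the following property. If $\theta_k=\theta\in B_2$ and $\Delta U=U(\theta+\alpha Z_k)-U(\theta)$, then*
$$E\big[e^{-\lambda\Delta U/\alpha}\mid\theta_k=\theta\big]\le\exp\Big\{-\lambda\big[c_2(|\Phi(y(\theta))|+\eta)^{2-2\delta}-C_2|w|^2\big]\Big\}.$$

**Proof.** Expand $U$ to fourth order and use (11). The remainder is $O(\alpha^3|Z_k|^5)$, because $\Gamma\le C$ everywhere. Since $\frac12\alpha^2E[Z_kZ_k^T]=\alpha\varepsilon A$, we obtain
$$E[\Delta U]=\alpha\mathcal LU+O(\alpha^2\Gamma+\alpha^3),\qquad|\Delta U|\le C(\alpha\Gamma+\alpha^3)(1+|Z_k|^5).$$
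We also have $|\Delta U|\le C\alpha|Z_k|$.

Now use $e^{-x}\le1-x+x^2e^{|x|}$ and the exponential moment of $|Z_k|$. For all small $\lambda$,
$$E\,e^{-\lambda\Delta U/\alpha}\le1-\lambda\big(\mathcal LU-C\alpha\Gamma-C\alpha^2\big)+C\lambda^2(\Gamma^2+\alpha^2).$$
Insert (12) and fix $\lambda$ small. The term $c\Gamma^2$ absorbs the other terms containing $\Gamma$, up to an error $O(\alpha^2)$. This error is $o(\eta^{2-2\delta})$, and the claim follows. □

### 5.4. Proof of Theorem 1

We use a standard consequence of the Doob and Gronwall inequalities. Over $O(1/\alpha)$ iterations, the iterates follow the solution of $\dot\theta=b(\theta)$ with error $o(1)$ in probability. This is uniform over solutions that stay in a fixed compact subset of $\Theta$. It proves the theorem when $p$ is not stationary, because then $b\cdot\nabla q>0$ at $p$.

Let $p$ be stationary, and let $\tau$ be the exit time from $B_2$. Write $y_k=y(\theta_k)$ and $L_k=\Phi(y_k)$.

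*A pathwise inequality.* With probability $1-o(1)$, every proposed step before time $\min\{\tau,\alpha^{-2}\}$ has length at most $\sqrt\alpha$. None of these steps is rejected, so we may analyze (2) without the rejection rule.

For $j\in\mathbb Z$ put $\Delta_j=2^{|j|}\eta$. Fix $c_3\in(0,1]$ with $C_2c_3^2\le c_2/4$. Let $\mathcal W$ consist of $0$ and the coordinate vectors multiplied by $\pm c_3\Delta_j^{1-\delta}$, for all $j$ with $\Delta_j\le1$. This set has $O(\ln(1/\alpha))$ elements.

We claim that, with probability $1-o(1)$,
$$L_{k'}-L_k+w\cdot(y_{k'}-y_k)\ \ge\ \alpha\sum_{i=k}^{k'-1}\big[c_2(|L_i|+\eta)^{2-2\delta}-C_2|w|^2\big]-\eta \tag{13}$$
for all $w\in\mathcal W$ and all $k\le k'<\min\{\tau,\alpha^{-2}\}$.

By (11), the left side differs from $U(\theta_{k'})-U(\theta_k)$ by less than $\eta/2$. Lemma 6 gives an exponential supermartingale started at $k$ and stopped at $\tau$. By Markov's inequality, each instance of (13) fails with probability at most $e^{-\lambda\eta/(2\alpha)}=e^{-c\alpha^{-\delta}}$. There are only polynomially many instances, which proves the claim.

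The rest of the proof is deterministic. It is a dyadic form of Łojasiewicz's (1984) length argument.

*Time and distance.* Fix a small $\beta\in(0,1/2)$, and choose $r'$ so small that $|L_0|\le\beta/2$. Let $k^*$ be the minimum of $\tau$, $\lfloor\alpha^{-2}\rfloor$, and the first $k$ with $L_k\ge\beta$.

Put $t_j=\operatorname{sgn}(j)\Delta_j$. Partition $\{0,\dots,k^*-1\}$ into the intervals
$$I_j=\Big\{k<k^*:\ t_j\le\max_{i\le k}L_i<t_{j+1}\Big\}.$$
Only indices with $\Delta_j\le2\beta$ occur. If $k_j$ is the first element of a nonempty $I_j$, then $L_{k_j}\ge t_j$. By (13) with $w=0$, every $k\in I_j$ satisfies $t_j-\eta\le L_k<t_{j+1}$. Hence
$$|L_k|+\eta\ge\Delta_j/2,\qquad L_k-L_{k_j}+\eta\le3\Delta_j\qquad(k\in I_j).$$

Apply (13) between $k_j$ and $k$, first with $w=0$ and then with the vectors of length $c_3\Delta_j^{1-\delta}$. This gives
$$|I_j|\le1+C\alpha^{-1}\Delta_j^{2\delta-1},\qquad|y_k-y_{k_j}|\le C\Delta_j^\delta\quad(k\in I_j).$$

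Sum over $j$, adding one step of length at most $\sqrt\alpha$ for each of the $O(\ln(1/\alpha))$ intervals. We get
$$k^*\le C\alpha^{-1}\eta^{2\delta-1}=o(\alpha^{-2+\delta}),\qquad\max_{k\le k^*}|\theta_k-p|\le C(r'+\beta^\delta)+o(1),$$
where $C$ is independent of $r'$ and $\beta$. For small $r'$ and $\beta$, these bounds rule out the first two possibilities for $k^*$. Therefore $L_{k^*}\ge\beta$.

Since $\ell\ge\Phi$, Proposition 1(ii) gives $q(y_{k^*})\ge q(p)+c\beta$. With probability $1-o(1)$, the next $\lceil1/\alpha\rceil$ iterates stay within $C|\theta_{k^*}-p|+o(1)$ of $p$ and end within $o(1)$ of $y_{k^*}$. Choose $\beta$, and then $r'$, so that all these distances from $p$ are below $r$. The theorem holds with $\kappa=c\beta/2$. □

### 5.5. Proofs of the Remaining Results

**Proof of Theorem 2.** Let $p$ not be flat. Apply Theorem 1 with $r=1$ to obtain $r_1,\kappa_1$, and again with $r=r_1$ to obtain $r_2,\kappa_2$. Put $\kappa=\min\{\kappa_1,\kappa_2\}$. Let $O_p$ be an open ball about $p$, of radius at most $r_2$, on which $q<q(p)+\kappa/2$.

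Suppose the run visits $O_p$ during stage $j$. With conditional probability $1-o(1)$ as $j\to\infty$, either $q$ reaches $q(p)+\kappa$ in the rest of that stage, or the stage ends within distance $r_1$ of $p$. In the second case, Assumption 2 makes stage $j+1$ long enough for Theorem 1 to apply.

Use this at the first visit to $O_p$ after time $k$, and let $k\to\infty$. Almost surely, if $O_p$ is visited infinitely often, then
$$\limsup_kq(\theta_k)\ge q(p)+\kappa>\sup_{O_p}q .$$
Countably many balls $O_p$ cover all points that are not flat. This proves the first assertion. A run that converges in $\Theta$, or stays in a compact subset of it, has a limit point at which $q$ equals $\limsup q(\theta_k)$. The other assertions follow. □

**Proof of Theorem 3.** Here $G(x,\gamma)=\bar S(H(x)-\gamma)$ for a smooth bijection $\bar S:\mathbb R\to(0,1)$ with $\bar S'>0$. In this proof, $E$ denotes expectation under $f(\cdot;\theta_0)$, and $\tilde T=T-E[T]$. Consider the linear space of symmetric matrices
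$$\mathcal M=\big\{E[\varphi\tilde T\tilde T^T]:\ \varphi\in C_c^\infty(\mathbb R^d),\ E[\varphi]=0,\ E[\varphi\tilde T]=0\big\}.$$

Suppose $\mathcal M$ contains no negative definite matrix. By separation, some nonzero $Q\succeq0$ is orthogonal to $\mathcal M$. The functional $\varphi\mapsto E[\varphi\,\tilde T^TQ\tilde T]$ is then a linear combination of $E[\varphi]$ and the components of $E[\varphi\tilde T]$. This implies (1), a contradiction.

So some admissible $\varphi$ has $E[\varphi\tilde T\tilde T^T]\prec0$. Scale it so that $\rho+\varphi$ takes values in $(0,1)$, and put $H^\circ=\bar S^{-1}(\rho+\varphi)$. For this objective, $q(\theta_0)=0$ and $\nabla q(\theta_0)=0$. Moreover, $\nabla^2q(\theta_0)$ is a positive multiple of $E[\varphi\tilde T\tilde T^T]$.

The function $q$ depends continuously, in $C^2_{\rm loc}$, on $H$ in the supremum norm. Hence there is a closed ball $B\subset\Theta$ about $\theta_0$ such that, for $H$ near $H^\circ$, $q$ is strongly concave on $B$ and $q(\theta_0)>\max_{\partial B}q$. Let $p$ be its maximizer in $B$.

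Extend $q|_B$ to a smooth function $\tilde q$ with bounded derivatives that is at most $q(\theta_0)-\beta$ outside $B$, for some $\beta>0$. While $\theta_k\in B$,
$$\tilde q(\theta_{k+1})-\tilde q(\theta_k)=\alpha_k\,b\cdot\nabla q+\alpha_k(Z_k-b)\cdot\nabla q+O(\alpha_k^2|Z_k|^2). \tag{14}$$
This includes rejected steps, for which $\alpha_k|Z_k|\ge c$.

We may assume $\sum\alpha_k^2<\infty$. The first term on the right of (14) is nonnegative. The other two, stopped at the exit from $B$, have almost surely convergent sums. By the Doob and Markov inequalities, their partial sums ever reach $\beta$ in absolute value with probability at most $C\sum\alpha_k^2$.

Outside that event, the run stays in $B$, $q(\theta_k)$ converges, and $\sum\alpha_k|\nabla q(\theta_k)|^2<\infty$. Some subsequence then tends to $p$, so $q(\theta_k)\to q(p)$. Strong concavity gives $\theta_k\to p$. □

**Proof of Corollary 2.** Truncation preserves (1). Part (i) therefore follows from Proposition 2 and Theorem 2.

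For (ii), substitute $x=\mu_k+\Sigma_k^{1/2}z$ at iteration $k$. This changes $T$ by an invertible affine map, under which (2) is equivariant. The current distribution becomes the standard Gaussian. In these coordinates, $E|Z_k|^2\le C$. On a fixed ball about the standard parameter, the first two derivatives of $F$ are also bounded uniformly.

Restrict $(\mu_k,\Sigma_k)$ to a bounded set. The output laws corresponding to these balls then form a tight family. So $q$ is bounded and $-\partial_\gamma F(\theta,q(\theta))\ge c$. The first two derivatives of $q$ are therefore bounded uniformly on the ball.

A proposed step leaves the ball with probability at most $C\alpha_k^2$, so this happens only finitely often. All other steps satisfy (14) with $q$ in place of $\tilde q$. Hence $q(\theta_k)$ converges almost surely on bounded runs. By Theorem 2, such a run has no limit point in $\Theta$, which means that $\det\Sigma_k\to0$.

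Finally, suppose $h(x,\xi_x)\to-\infty$ in probability. Every Gaussian with $q\ge q(\theta_0)-1$ then gives mass at least $\rho/2$ to one fixed ball in $\mathbb R^d$. These Gaussians have bounded means and covariances. The maximal inequalities applied to (14) show that the run leaves this set with probability at most $C\sum\alpha_k^2$. □

## 6. Examples

### 6.1. Gamma, Beta and Dirichlet Families

These families, and their products, are not quadric. For the Dirichlet family, $T_i=\ln x_i$. Let $x_i\to0$ while the other coordinates have positive limits. Then (1) forces $Q_{ii}=0$. For the Gamma family, $T=(x,\ln x)$, and the limits $x\to\infty$ and $x\to0$ give the same conclusion. A positive semidefinite matrix with zero diagonal is zero. So Theorem 3 applies at every starting point.

The trapping objective can be simple. For the Beta family on $[0,1]$, take $T=(\ln x,\ln(1-x))$ and
$$\varphi(x)=24(2x-1)^2-25(2x-1)^4-3 .$$
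Direct integration gives
$$\int_0^1\varphi\,dx=0,\qquad\int_0^1\varphi\,T\,dx=0,\qquad\int_0^1\varphi\,TT^T\,dx=-\frac1{15}\begin{pmatrix}11&1\\1&11\end{pmatrix}.$$
For small $s>0$, the objective $\bar S^{-1}(\rho+s\varphi)$ has just two peaks. Yet the uniform distribution is an attracting stationary point of the search.

### 6.2. Choice of the Sampling Family

Zhou and Bhatnagar (2018) use Dirichlet sampling on a simplex and start from the uniform distribution. By Theorem 3, Algorithm 1 with this choice and small steps stalls near its starting point on an open set of objectives.

Two alternatives on the simplex satisfy Proposition 2. One is the truncated Gaussian family. The other has sufficient statistics $T_i=\sqrt{x_i}$, for which $|T|^2=1$. Both are harder to sample from than the Dirichlet family. Under Assumptions 1 and 2, both have probability zero of converging to a parameter in $\Theta$ on any nontrivial problem.

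## 7. Conclusion

For Algorithm 1 with staged stepsizes, one quadratic identity in the sufficient statistic decides whether the search can converge to an isolated nondegenerate distribution. For Gaussian families, the expectation in Remark 2 of Zhou and Bhatnagar (2018) that the iterate does not settle at such a distribution holds on every nontrivial problem satisfying Assumption 1, whatever the order of the saddle points. For Gamma and Dirichlet families it fails robustly. Two questions remain open. One is whether Theorem 2 holds for stepsizes $k^{-a}$ with $a>1/2$. The other is whether $\det\Sigma_k\to0$ can be strengthened to $\Sigma_k\to0$ for every continuous objective that tends to $-\infty$ at infinity.
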